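# LIPSCHITZ SELECTIONS OF MULTIVALUED MAPPINGS WITH FINITE-DIMENSIONAL CONVEX VALUES IN HADAMARD SPACES: GENERALIZED GATES AND A SHARP FINITENESS PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we solve the Lipschitz selection problem for multivalued mappings whose values are bounded closed convex sets of dimension at most $m$ in an arbitrary Hadamard space $X$. We show that the gate of a point in a set, which rarely exists outside $\mathbb R$-trees, extends to a Lipschitz mapping defined for all points and all such sets. We then prove the Fefferman–Shvartsman finiteness principle in this setting: a Lipschitz selection exists as soon as the restrictions to all subsets of at most $\min\{2^{m+1},2^{\dim X}\}$ points have uniformly Lipschitz selections. The constants depend only on $m$. No compactness, smoothness or lower curvature bound is assumed. As a consequence, the family of all bounded closed convex subsets of $X$ has a Lipschitz selector if and only if $X$ is finite-dimensional. Applications to fixed point and convex feasibility problems are given.

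2020 *Mathematics Subject Classification.* 54C65, 47H04, 53C23, 52A35, 47H10.

*Key words and phrases.* Multivalued mapping, gate, Lipschitz selection, Steiner point, finiteness principle, CAT(0) space.

## 1. Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space, and let $\mathcal H$ be the Hausdorff distance between its nonempty bounded subsets. A *selection* of a multivalued mapping $T$ from a metric space $M$ to $X$ is a mapping $s:M\to X$ with $s(z)\in Tz$ for every $z$. When $M\subset X$, we write $\operatorname{Fix}(T)=\{x:x\in Tx\}$.

**Definition 1.1.** Let $A\subset X$ be nonempty, closed and convex.

1. A point $g\in A$ is the *gate* of $a\in X$ in $A$ if $d(a,y)=d(a,g)+d(g,y)$ for all $y\in A$. In particular, each point of $A$ is its own gate.
2. The *dimension* $\dim A$ is the supremum of the topological dimensions of the compact subsets of $A$. This is Kleiner's geometric dimension [13].
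3. $\mathcal K(X)$ is the family of nonempty bounded closed convex subsets of $X$, and $\mathcal K_m(X)$ is the subfamily of sets of dimension at most $m$. A *selector* on such a family assigns to each member one of its points.

Members of $\mathcal K_m(X)$ need not be compact, even for $m=1$. Finite-dimensional Hadamard spaces include Hadamard manifolds, complete Euclidean buildings, finite products of complete $\mathbb R$-trees and finite-dimensional CAT(0) cube complexes.

In a complete $\mathbb R$-tree, the nearest point $P_Aa$ is always the gate of $a$ in $A$, and

$$d(P_Aa,P_Ba)\le \mathcal H(A,B)\qquad (A,B\in\mathcal K(X)); \tag{1.1}$$

see Markin [14], and also the selection theorem of Aksoy and Khamsi [2]. Inequality (1.1) converts a hypothesis on $\mathcal H(Tx,Ty)$ into an estimate for points.

In 2012, Samanmit and Panyanak [17] used this to replace the endpoint condition by the *gate condition*. The latter asks for a point $a$, called a key, such that each fixed point $p$ is the gate of $a$ in $Tp$. In 2015, Phuengrattana [15] applied the idea to strictly pseudononspreading mappings in $\mathbb R$-trees. In 2022, Abass, Cholamjiak, Izuchukwu, Jolaoso and Narain [1] carried it to Hadamard spaces. Each multivalued step of their algorithm selects a gate, and their analysis rests on (1.1) for gated sets [1, Lemma 2.4].

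Outside trees, however, gates seldom exist. In a Hilbert space, a point $a\notin A$ has a gate in $A$ only when $A$ lies on a ray issuing from $a$. Nearest points are no substitute, because (1.1) fails in the plane with any constant (Section 4.3). This raises a question:

*Which convex-valued mappings in a Hadamard space admit Lipschitz selections, and what takes the place of the gate?*

In linear spaces the answer is known. The Steiner point is a Lipschitz selector on $\mathcal K(\mathbb R^n)$, and it yields Lipschitz parametrizations of multivalued mappings [3, Chapter 9], [16]. In 2004, Shvartsman [19] constructed Lipschitz selectors for convex sets of bounded dimension in any Banach space. In 2018, Fefferman and Shvartsman settled the problem for mappings that need not be continuous.

**Theorem 1.2** ([9]). *Let $Y$ be a Banach space, and let $T$ assign to each point of a metric space $M$ a nonempty compact convex subset of $Y$ of dimension at most $m$. Suppose that the restriction of $T$ to every set of at most $\min\{2^{m+1},2^{\dim Y}\}$ points has a $1$-Lipschitz selection. Then $T$ has a selection whose Lipschitz constant is bounded in terms of $m$.*

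The number of points in Theorem 1.2 is optimal [9, 18]. The proofs in [9, 19] use affine bases and Lebesgue measure, neither of which is available in a Hadamard space. There, even a finite set can have a noncompact closed convex hull [10]. Apart from trees, the closest nonlinear result in the literature known to us is that of Bačák and Kovalev [5], who constructed Lipschitz retractions for finite subsets of bounded cardinality.

Our results are the following. In each of them, $X$ is an arbitrary Hadamard space.

- There is a Lipschitz mapping $\Gamma:X\times\mathcal K_m(X)\to X$ with $\Gamma(a,A)\in A$ which equals the gate whenever the gate exists (Theorem 3.4). Its Lipschitz constant depends only on $m$.
- Theorem 1.2 holds, with the same number of points, for mappings with values in $\mathcal K_m(X)$ (Theorem 3.7). The argument also gives a short proof of Theorem 1.2 for Hilbert spaces.
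- $\mathcal K(X)$ has a Lipschitz selector if and only if $\dim X<\infty$. It has a nonexpansive selector if and only if $X$ is an $\mathbb R$-tree (Corollary 3.8).
- Every Lipschitz mapping $T:X\to\mathcal K_m(X)$ has a Lipschitz selection with the same fixed points, with no gate or endpoint condition (Theorem 4.1).

The construction replaces averaging by a finite recursion on convex functions. For a small number $\theta=\theta(m)$ and a suitable $F_0$, we put

$$\begin{cases} f_k(y)=\displaystyle\sup_{a\in X}\Big[d(y,a)-\theta^{-2}\big(F_{k-1}(a)-\inf F_{k-1}\big)\Big],\\[2mm] F_k=F_{k-1}+f_k,\qquad k=1,\dots,m+1.\end{cases} \tag{1.2}$$

Each step is Lipschitz for the supremum norm. Informally, each step creates a corner in a direction in which the previous function was almost flat, and the dimension limits how often this can happen. The function $F_{m+1}$ therefore has a sharp minimum, and sharp minimizers depend on the function in a Lipschitz way.

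## 2. Preliminaries

For $x,y\in X$ and $s\in[0,1]$, let $(1-s)x\oplus sy$ be the point of the segment $[x,y]$ at distance $s\,d(x,y)$ from $x$. The *slope* of $F:X\to\mathbb R$ at $x$ is

$$|\nabla F|(x)=\sup_{y\ne x}\frac{\max\{F(x)-F(y),0\}}{d(x,y)}.$$

If $F$ is convex, the supremum may be restricted to any neighbourhood of $x$.

**Lemma 2.1** ([4, 6]). *The following hold in a Hadamard space.*

1. $d^2(z,(1-s)x\oplus sy)\le(1-s)d^2(z,x)+s\,d^2(z,y)-s(1-s)d^2(x,y)$.
2. *The metric is jointly convex. If $A$ is nonempty, closed and convex, then $\operatorname{dist}(\cdot,A)$ is convex and $P_A$ is nonexpansive.*
3. *A family of bounded closed convex sets with the finite intersection property has a common point. In particular, a continuous convex function with bounded sublevel sets attains its minimum.*
4. *Let $F$ be continuous and convex, and let $\lambda>0$. The resolvent $y=J^F_\lambda x$, which minimizes $F+d^2(x,\cdot)/(2\lambda)$, satisfies*
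$$d^2(y,b)\le d^2(x,b)-d^2(x,y)+2\lambda\big(F(b)-F(y)\big)\qquad(b\in X).$$

Given points $y_0,\dots,y_m$, repeated convex combinations produce a point $\bar y$ of their convex hull such that $F(\bar y)\le\frac1{m+1}\sum_iF(y_i)$ for every convex $F$. We call $\bar y$ an *average* of these points.

**Lemma 2.2** (Helly's theorem; [13, Proposition 5.3], [7, Lemma 2.2]). *Let $A$ be closed and convex with $\dim A\le m$. If any $m+1$ or fewer members of a family of bounded closed convex subsets of $A$ have a common point, then the whole family has a common point.*

The version in [7] concerns finite families of open convex sets. Applying it to open $\varepsilon$-neighbourhoods in $A$, and then Lemma 2.1(3) to the closed ones, gives the version above.

**Lemma 2.3.** *Let $\Phi$ be a continuous mapping of an $(m+1)$-dimensional cube into a closed convex set $A$. If the images of any two opposite faces are disjoint, then $\dim A\ge m+1$.*

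*Proof.* Otherwise the compact image has arbitrarily fine finite open covers of multiplicity at most $m+1$. Pull back a sufficiently fine one. No member of the resulting cover of the cube meets two opposite faces, contrary to Lebesgue's covering theorem [11, Chapter IV]. $\square$

**Lemma 2.4.** *Let $F:X\to\mathbb R$ be continuous, convex and bounded below, and let $A\in\mathcal K(X)$. If $|\nabla F|\ge1$ on $X\setminus A$, then*
$$\operatorname{dist}(a,A)\le F(a)-\inf F\qquad(a\in X).$$
*In particular, $F$ has a minimizer, and all its minimizers lie in $A$.*

*Proof.* Suppose that $F(a)-\inf F<\varepsilon\operatorname{dist}(a,A)$ for some $\varepsilon\in(0,1)$. Ekeland's principle [8] gives $y$ with $|\nabla F|(y)\le\varepsilon$ and $\varepsilon d(a,y)\le F(a)-F(y)$. Then $y\notin A$, a contradiction. The last assertion follows from the inequality and Lemma 2.1(3). $\square$

The next two results are needed only for Corollary 3.8.

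**Lemma 2.5** ([13, Theorem 7.1]; see also [7, Sections 1 and 3]). *If $\dim X\ge n$, then some ultralimit of rescaled pointed copies of $X$ contains an isometric copy of $\mathbb R^n$. If $\dim X\le1$, then $X$ is an $\mathbb R$-tree, possibly a single point.*

**Lemma 2.6** (see [16]). *The least Lipschitz constant $\kappa_n$ of a selector on $\mathcal K(\mathbb R^n)$ is that of the Steiner point. One has $\kappa_2=4/\pi$ and $\kappa_n\sim\sqrt{2n/\pi}$.*

## 3. Main results

Fix an integer $m\ge0$ and put

$$\theta=\frac{20^{-m-1}}{(2m+3)^2(m+4)},\qquad \sigma=(2m+3)\theta,\qquad \tau=(m+4)\sigma,\qquad C_m=(1+2\theta^{-2})^{m+1}.$$

Thus $(2m+3)\tau=20^{-m-1}$. A *penalty* is a real-valued function given in the form

$$f=\sup_{i\in I}g_i,\qquad g_i=\operatorname{dist}(\cdot,B_i)-c_i,$$

where the sets $B_i$ are nonempty, closed and convex, and $c_i\ge0$. We call the $g_i$ its *terms*. Every penalty is convex and $1$-Lipschitz.

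The first lemma gives a condition under which the slopes of a convex function and a penalty cannot cancel.

**Lemma 3.1.** *Let $F$ be convex and Lipschitz, let $f$ be a penalty, and let $x\in X$. Assume that $f(x)>0$ and*

$$F(b)\le F(x)+\theta^2c_i\qquad(i\in I,\ b\in B_i). \tag{3.1}$$

*Then both $|\nabla F|(x)$ and $|\nabla f|(x)$ are at most $|\nabla(F+f)|(x)+2\theta$.*

*Proof.* Put $\alpha=|\nabla(F+f)|(x)$ and $t=f(x)/2$. Call $i$ *active* if $g_i(x)>t$. If $d(x,y)<t/2$, then $f(y)>3t/2$, while $g_i(y)<3t/2$ for inactive $i$. So $f(y)$ is the supremum of the active terms. For active $i$ we have

$$d(x,b)>t+c_i\qquad(b\in B_i). \tag{3.2}$$

*The slope of $F$.* Let $L$ be a Lipschitz constant of $F$, and put $y=J^F_\lambda x$ and $u=d(x,y)$. Lemma 2.1(4) with $b=x$ gives

$$u^2/\lambda\le F(x)-F(y)\le Lu .$$

Hence $u\le L\lambda$ and $F(x)-F(y)\le L^2\lambda$. For active $i$, let $b=P_{B_i}x$ and $\ell=d(x,b)$. By Lemma 2.1(4), (3.1) and (3.2),

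$$d^2(y,b)\le \ell^2+2\lambda\theta^2\ell+2L^2\lambda^2,$$

and so $d(y,b)\le\ell+\lambda\theta^2+L^2\lambda^2/t$. For small $\lambda$ it follows that $f(y)\le f(x)+\lambda\theta^2+L^2\lambda^2/t$. By the definition of $\alpha$,

$$u^2/\lambda\le F(x)-F(y)\le\alpha u+\lambda\theta^2+L^2\lambda^2/t .$$

Dividing by $\lambda$, we get $\limsup_{\lambda\to0}u/\lambda\le\alpha+\theta$.

Now let $b\in X$ be arbitrary. Lemma 2.1(4) and the inequality $d(x,b)\le u+d(y,b)$ give $F(y)-F(b)\le(u/\lambda)\,d(y,b)$. Letting $\lambda\to0$, we obtain $|\nabla F|(x)\le\alpha+\theta$.

*The slope of $f$.* Let $y'\in X$ be such that $u=d(x,y')$ satisfies $0<u<\theta t$. Put

$$r=u/\theta,\qquad D=\{F\le F(x)+\theta^2r\},\qquad y=P_Dy'.$$

Since $x\in D$, we have $d(x,y)\le u<t/2$.

Let $i$ be active and $b\in B_i$. Write $\ell=d(x,b)$ and $d(y',b)=\ell+e$, so that $|e|\le u$. Let $b'$ be the point of $[x,b]$ at distance $r$ from $x$. By convexity, (3.1) and (3.2), $b'\in D$. Lemma 2.1(1) gives

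$$d^2(y',b')\le\Big(1-\frac r\ell\Big)u^2+\frac r\ell(\ell+e)^2-r(\ell-r)\le r^2+2re+u^2 .$$

Therefore $d(y,b')\le d(y',b')\le r+e+u^2/(2r)$, and

$$d(y,b)\le d(y,b')+\ell-r\le d(y',b)+\theta u/2 .$$

Taking the infimum over $b\in B_i$ and the supremum over active $i$, we find $f(y)\le f(y')+\theta u/2$. Also $F(y)\le F(x)+\theta u$. Thus

$$-\alpha u\le(F+f)(y)-(F+f)(x)\le f(y')-f(x)+\tfrac32\theta u .$$

This holds for all $y'$ near $x$, so $|\nabla f|(x)\le\alpha+2\theta$. $\square$

The next lemma is the central step. It shows that $m+1$ successive penalties of this kind cannot be nearly stationary close to an $m$-dimensional set.

**Lemma 3.2.** *Let $A\in\mathcal K_m(X)$, let $F_0$ be convex and Lipschitz, and let $f_1,\dots,f_{m+1}$ be penalties. Put $F_k=F_0+f_1+\dots+f_k$. Let $x\in X$ and $t>0$ satisfy the following conditions:*

1. *$f_k(x)\ge2t$ for $k=1,\dots,m+1$;*
2. *for each $k$, each term $\operatorname{dist}(\cdot,B)-c$ of $f_k$ and each $b\in B$,*
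$$F_{k-1}(b)\le F_{k-1}(x)+\theta^2c\quad\text{and}\quad\operatorname{dist}(b,A)\le\theta^2c;$$
3. *$|\nabla F_{m+1}|(x)\le\theta$.*

*Then $|\nabla F_0|(x)\le\sigma$ and $\operatorname{dist}(x,A)>2\sigma t$.*

*Proof.* Apply Lemma 3.1 to $F_{k-1}$ and $f_k$ for $k=m+1,m,\dots,1$. This gives

$$|\nabla F_0|(x)\le\sigma,\qquad|\nabla f_k|(x)\le\sigma\quad(1\le k\le m+1). \tag{3.3}$$

Suppose that $\operatorname{dist}(x,A)\le2\sigma t$. For $0\le k\le m+1$, define

$$Q_k=\{y\in A:\ d(x,y)\le2t,\ \ f_j(y)\le f_j(x)+\tau t\ \text{ for }1\le j\le k\}.$$

These sets are bounded, closed and convex, and they decrease with $k$. All of them contain $p=P_Ax$, because $d(x,p)\le\tau t$.

**Step 1.** *For each $k\ge1$, some term $g_k$ of $f_k$ satisfies*

$$-2(m+1)\tau t\le g_k-f_k(x)\le\tau t\quad\text{on }Q_k. \tag{3.4}$$

Every term of $f_k$ satisfies the upper bound. Suppose that each term $g$ violates the lower bound at some point $y_g\in Q_k$. Given $m+1$ terms, repetitions allowed, let $\bar y\in Q_k$ be an average of the corresponding points. Each of these terms satisfies

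$$g(\bar y)-f_k(x)\le-2\tau t+\tfrac m{m+1}\tau t\le-\tau t .$$

By Lemma 2.2, there is a single $y\in Q_k$ with $g(y)\le f_k(x)-\tau t$ for all terms $g$. Thus $f_k(y)\le f_k(x)-\tau t$. But (3.3) gives $f_k(y)\ge f_k(x)-2\sigma t$, and $\tau>2\sigma$. This contradiction proves (3.4).

**Step 2.** *For each $k\ge1$, there is $y_k\in Q_{k-1}$ with*

$$g_k(y_k)\le f_k(x)-t/2. \tag{3.5}$$

Write $g_k=\operatorname{dist}(\cdot,B)-c$ and $b=P_Bx$. By (3.4) at $p$, we have $g_k(x)\ge2t-(2m+3)\tau t\ge t$. Hence $d(x,b)\ge t+c$. Let $y$ be the point of $[x,b]$ at distance $t$ from $x$. Convexity and condition (2) give

$$g_k(y)\le f_k(x)-t,\qquad F_{k-1}(y)\le F_{k-1}(x)+\theta^2t,\qquad \operatorname{dist}(y,A)\le3\sigma t .$$

By (3.3), each of the $k$ summands of $F_{k-1}$ decreases by at most $\sigma t$ between $x$ and $y$. Therefore

$$f_j(y)\le f_j(x)+\theta^2t+m\sigma t\le f_j(x)+(m+1)\sigma t\qquad(1\le j<k).$$

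The point $y_k=P_Ay$ is within $3\sigma t\le t/2$ of $y$. So it lies in $Q_{k-1}$ and satisfies (3.5).

**Step 3.** Put $\beta_k=20^{k-m-1}$ for $1\le k\le m+1$. For $s\in\prod_k[0,\beta_k]$, define

$$u_{m+1}=p,\qquad u_{k-1}=(1-s_k)u_k\oplus s_ky_k,\qquad\Phi(s)=u_0 .$$

Then $u_k\in Q_k$ for all $k$, and $\Phi$ is a continuous mapping into $A$. Since $Q_0$ has diameter at most $4t$,

$$d(u_0,u_{k-1})\le4t\sum_{j<k}\beta_j\le\tfrac4{19}\beta_kt .$$

On the face $s_k=0$ we have $u_{k-1}=u_k\in Q_k$, so (3.4) gives

$$g_k(\Phi(s))-f_k(x)\ge-2(m+1)\tau t-\tfrac4{19}\beta_kt .$$

On the face $s_k=\beta_k$, convexity, (3.4) and (3.5) give

$$g_k(\Phi(s))-f_k(x)\le\tau t-\tfrac12\beta_kt+\tfrac4{19}\beta_kt .$$

These two ranges are disjoint, because $(2m+3)\tau=\beta_1/20<\frac3{38}\beta_k$. By Lemma 2.3, $\dim A\ge m+1$, a contradiction. $\square$

We say that $F:X\to\mathbb R$ is *confined to* $A\in\mathcal K_m(X)$ if it is convex, Lipschitz and bounded below, and $|\nabla F|\ge m+2$ on $X\setminus A$.

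**Lemma 3.3.** *To each function $F$ confined to some member of $\mathcal K_m(X)$, the recursion (1.2) with $F_0=F$ assigns a point $\xi(F)$, the unique minimizer of $F_{m+1}$. It has the following properties.*

1. *If $F$ is confined to $A$, then $\xi(F)\in A$.*
2. *If $F(y)\ge F(g)+d(g,y)$ for all $y$, then $\xi(F)=g$.*
3. *For any two such functions, $d(\xi(F),\xi(G))\le C_m\sup_X|F-G|$.*

*Proof.* Let $F$ be confined to $A$. We show by induction that $F_k$ is convex, Lipschitz and bounded below, with slope at least $m+2-k$ outside $A$. If this holds for $F_{k-1}$, then Lemma 2.4 shows that $F_{k-1}$ has a minimizer and that

$$\operatorname{dist}(a,A)\le F_{k-1}(a)-\inf F_{k-1}=\theta^2c_k(a)\qquad(a\in X), \tag{3.6}$$

where the equality defines $c_k(a)\ge0$. Thus $f_k=\sup_a[d(\cdot,a)-c_k(a)]$, and

$$0\le f_k(y)\le\sup_{a\in A}d(y,a)<\infty.$$

So $f_k$ is a nonnegative penalty whose sets are singletons. Adding it lowers slopes by at most $1$, which completes the induction.

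We next note that sharp minima persist. Suppose that, for some $k\le m+1$ and some $x\in X$,

$$F_{k-1}(a)\ge\inf F_{k-1}+\theta^2d(x,a)\qquad(a\in X). \tag{3.7}$$

Then $x$ is the only minimizer of $F_{k-1}$, so $c_k(x)=0$. Also $c_k(a)\ge d(x,a)$ for all $a$. By the triangle inequality, $f_k=d(\cdot,x)$. Hence (3.7) also holds with $F_k$ in place of $F_{k-1}$. Repeating the argument, we obtain

$$F_{m+1}(y)\ge F_{m+1}(x)+d(x,y)\qquad(y\in X). \tag{3.8}$$

By Lemma 2.4, $F_{m+1}$ has a minimizer $x$, and $x\in A$. At this point condition (3) of Lemma 3.2 is clear, and condition (2) follows from (3.6). If all the numbers $f_k(x)$ were positive, that lemma would give $\operatorname{dist}(x,A)>0$. Hence $f_k(x)=0$ for some $k$, which implies (3.7). So (3.8) holds and $x=\xi(F)$ is the unique minimizer. This proves (1). Assertion (2) is the case $k=1$ of the implication from (3.7) to (3.8).

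For (3), let $e_k=\sup_X|F_k-G_k|$. From (1.2), $e_k\le(1+2\theta^{-2})e_{k-1}$. Put $x=\xi(F)$ and $x'=\xi(G)$. Adding (3.8) for $F$ and for $G$, we get

$$2d(x,x')\le F_{m+1}(x')-F_{m+1}(x)+G_{m+1}(x)-G_{m+1}(x')\le2e_{m+1}\le2C_me_0 .\qquad\square$$

The supremum in (1.2) has the same form as the conjugation that defines Isbell's injective hull [12]. We can now extend the gate.

**Theorem 3.4.** *Let $X$ be a Hadamard space. There is a mapping $\Gamma:X\times\mathcal K_m(X)\to X$, commuting with the isometries of $X$, such that for all $a,b\in X$ and $A,B\in\mathcal K_m(X)$:*

1. *$\Gamma(a,A)\in A$;*
2. *if $a$ has a gate in $A$, then $\Gamma(a,A)$ is that gate; in particular, $\Gamma(a,A)=a$ when $a\in A$;*
3. *$d(\Gamma(a,A),\Gamma(b,B))\le C_m\big(d(a,b)+(m+3)\mathcal H(A,B)\big)$.*

*Proof.* The function $F_{a,A}=d(\cdot,a)+(m+3)\operatorname{dist}(\cdot,A)$ is confined to $A$. Put $\Gamma(a,A)=\xi(F_{a,A})$. This definition uses only the metric, so it commutes with isometries. Since $|\operatorname{dist}(\cdot,A)-\operatorname{dist}(\cdot,B)|\le\mathcal H(A,B)$, Lemma 3.3 gives (1) and (3).

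If $g$ is the gate of $a$ in $A$, then for every $y\in X$,

$$\begin{aligned}F_{a,A}(y)&\ge d(a,P_Ay)+(m+2)\,d(y,P_Ay)\\&\ge d(a,g)+d(g,P_Ay)+d(P_Ay,y)\ \ge\ F_{a,A}(g)+d(g,y).\end{aligned}$$

So (2) follows from Lemma 3.3(2). $\square$

We turn to arbitrary mappings $T:M\to\mathcal K_m(X)$ on a metric space $(M,\rho)$. Following Shvartsman's balanced refinements [20], define

$$T_0(z)=Tz,\qquad T_{k+1}(z)=\{x\in X:\operatorname{dist}(x,T_k(w))\le\rho(z,w)\text{ for all }w\in M\}.$$

These sets are closed and convex, and they decrease with $k$.

**Lemma 3.5.** *If $T_{m+2}(z)\neq\emptyset$ for all $z\in M$, then $T$ has a selection whose Lipschitz constant is bounded in terms of $m$.*

*Proof.* Put $L_k=(2\theta^{-2})^k$. For $z\in M$ and $0\le k\le m+1$, let

$$h_k^z(y)=\sup_{w\in M}\big[\operatorname{dist}(y,T_k(w))-L_k\rho(z,w)\big].$$

Directly from the definitions,

$$h^z_k\ge\operatorname{dist}(\cdot,T_k(z)),\qquad h_k^z=0\ \text{ on }T_{k+1}(z),\qquad|h_k^z-h_k^w|\le L_k\rho(z,w). \tag{3.9}$$

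The middle statement shows that $h^z_k$ is finite, so it is a penalty. Let $G^z=h_0^z+\dots+h_{m+1}^z$. We claim that

$$|\nabla G^z|(x)>\theta\qquad(x\notin Tz). \tag{3.10}$$

Suppose that (3.10) fails at some $x\notin Tz$. We apply Lemma 3.2 with

$$A=Tz,\qquad F_0=h_0^z,\qquad f_k=h_k^z,\qquad 2t=\operatorname{dist}(x,T_1(z))>0.$$

Condition (1) follows from (3.9), and condition (3) is our assumption.

To check condition (2), let $k\ge1$, $b\in T_k(w)$ and $c=L_k\rho(z,w)$. For $j<k$ we have $h_j^w(b)=0$, so $h_j^z(b)\le L_j\rho(z,w)$. Hence

$$\operatorname{dist}(b,A)\le F_{k-1}(b)\le(L_0+\dots+L_{k-1})\rho(z,w)\le\theta^2c .$$

Since $F_{k-1}(x)\ge0$, condition (2) holds.

The first conclusion of Lemma 3.2 is $|\nabla h_0^z|(x)\le\sigma$. As $h_0^z$ vanishes on $T_1(z)$, it follows that $\operatorname{dist}(x,A)\le h_0^z(x)\le2\sigma t$. This contradicts the second conclusion and proves (3.10).

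By (3.10), the function $(m+2)\theta^{-1}G^z$ is confined to $Tz$. By Lemma 3.3 and (3.9),

$$z\mapsto\xi\big((m+2)\theta^{-1}G^z\big)$$

is a selection of $T$ with Lipschitz constant at most $2(m+2)\theta^{-1}L_{m+1}C_m$. $\square$

The following reduction to the optimal number of points is Shvartsman's argument [18]. We include it because it has to be checked in Hadamard spaces. Put

$$N=\min\{2^{m+1},2^{\dim X}\},\qquad c(1)=1,\qquad c(q)=q^2\big(2c(q-1)+1\big).$$

**Lemma 3.6.** *If $T$ has a $1$-Lipschitz selection on each subset of $M$ with at most $N$ points, then it has a $c(q)$-Lipschitz selection on each subset with at most $q$ points.*

*Proof.* We first show that a metric space $S$ with $q$ points has a spanning tree with two properties: its path metric is at most $q^2\rho$, and some vertex has degree at least $\log_2q$.

This is clear for $q=1$. For $q\ge2$, the graph joining points at distance less than $(\operatorname{diam}S)/q$ is disconnected. So $S$ splits into two nonempty parts at distance at least $(\operatorname{diam}S)/q$ from each other. Choose trees on both parts by induction, and join the distinguished vertex of a larger part to any point of the other part. Its degree becomes at least $\log_2(q/2)+1$. A path between the two parts has length at most $q\operatorname{diam}S$, which gives the bound on the path metric.

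We now prove the lemma by induction on $q$. Let $S\subset M$ have $q>N$ points, and put $\lambda=c(q-1)$. Take a tree as above, with distinguished vertex $z_0$. Let $S_1,\dots,S_r$ be the components that remain when $z_0$ is removed, so that $r>\log_2N$.

Let $E_i$ be the closure of the set of values $f(z_0)$, where $f$ ranges over the $2\lambda$-Lipschitz mappings on $S_i\cup\{z_0\}$ that select from $T$ on $S_i$. This set is bounded, and it is convex because the metric is jointly convex. We claim that

$$Tz_0\cap E_1\cap\dots\cap E_r\ne\emptyset. \tag{3.11}$$

By the induction hypothesis, any subfamily of these sets that omits some $E_i$ has a common point.

*Case 1:* $N=2^{m+1}$. Then $r\ge m+2$, and Lemma 2.2 applied in $Tz_0$ gives (3.11).

*Case 2:* $N=2^n$ with $n=\dim X$. Then $r\ge n+1$. A subfamily of at most $n+1$ sets either omits some $E_i$ or consists exactly of $E_1,\dots,E_r$. In the latter case, take a $\lambda$-Lipschitz selection on $S\setminus\{z_0\}$ and give $z_0$ the value at a nearest point. The extension is $2\lambda$-Lipschitz, so its value at $z_0$ lies in every $E_i$. Lemma 2.2 applied in $X$ gives (3.11).

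Take $x$ in the set (3.11). For each $i$, choose a mapping as in the definition of $E_i$ whose value at $z_0$ is within $\rho(z_0,S_i)$ of $x$, and change that value to $x$. Together these mappings form a selection on $S$ which is $(2\lambda+1)$-Lipschitz on each edge of the tree. It is therefore $c(q)$-Lipschitz on $S$. $\square$

**Theorem 3.7.** *For each $m$ there is a constant $\gamma_m$ with the following property. Let $X$ be a Hadamard space, $(M,\rho)$ a metric space, $T:M\to\mathcal K_m(X)$ any mapping, and $\lambda>0$. Suppose that the restriction of $T$ to every subset of at most*
$$\min\{2^{m+1},2^{\dim X}\}$$
*points has a $\lambda$-Lipschitz selection. Then $T$ has a $\gamma_m\lambda$-Lipschitz selection on $M$.*

*Proof.* Define $\ell_0=0$ and $\ell_{k+1}=(m+1)\ell_k+1$. Multiply $\rho$ by $\lambda\,c(\ell_{m+3})$. By Lemma 3.6, $T$ now has a $1$-Lipschitz selection on every set of at most $\ell_{m+3}$ points. By Lemma 3.5, it suffices to show that $T_{m+2}(z)\ne\emptyset$ for all $z$.

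For a finite set $S\subset M$, let $V(z,S)$ be the closure of the set of values at $z$ of the $1$-Lipschitz selections on $S\cup\{z\}$. It is a closed convex subset of $Tz$. As in [9], put

$$V_k(z)=\bigcap_{|S|\le\ell_k}V(z,S)\qquad(0\le k\le m+2).$$

Any $m+1$ of these sets $S$, together with $z$, contain at most $\ell_{k+1}$ points. So $V_k(z)\neq\emptyset$ by Lemma 2.2.

We show by induction that $V_k(z)\subset T_k(z)$ for all $z$. This is clear for $k=0$. Let $x\in V_{k+1}(z)$ and $w\in M$, and consider the sets

$$V(w,S)\cap\overline B\big(x,\rho(z,w)+\varepsilon\big),\qquad|S|\le\ell_k,\quad\varepsilon>0. \tag{3.12}$$

Take $m+1$ of them, with data $(S_i,\varepsilon_i)$. The set $S'=\{w\}\cup\bigcup_iS_i$ has at most $\ell_{k+1}$ points. Hence there is a $1$-Lipschitz selection $f$ on $S'\cup\{z\}$ with $d(f(z),x)<\min_i\varepsilon_i$, and $f(w)$ lies in all the chosen sets.

By Lemma 2.2 in $Tw$, all the sets (3.12) have a common point. Therefore

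$$\operatorname{dist}(x,T_k(w))\le\operatorname{dist}(x,V_k(w))\le\rho(z,w).$$

Thus $x\in T_{k+1}(z)$, which completes the induction and the proof. $\square$

Euclidean spaces are Hadamard spaces, so the finite-dimensional examples behind the optimality of Theorem 1.2 show that the number of points cannot be lowered in general. The next result shows that a bound on the dimension is also needed.

**Corollary 3.8.** *Let $X$ be a Hadamard space. Then $\mathcal K(X)$ has a Lipschitz selector if and only if $\dim X<\infty$. In that case the selector can be chosen to commute with isometries. Moreover, $\mathcal K(X)$ has a nonexpansive selector if and only if $X$ is an $\mathbb R$-tree.*

*Proof.* If $\dim X=m$, then $A\mapsto\xi\big((m+2)\operatorname{dist}(\cdot,A)\big)$ is an equivariant selector with constant $(m+2)C_m$. In an $\mathbb R$-tree, (1.1) gives a nonexpansive selector.

Conversely, let $s$ be an $L$-Lipschitz selector, and let $n\le\dim X$ be a positive integer. By Lemmas 2.5 and 2.6, both converses follow once we show that $L\ge\kappa_n$.

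Let $X_\omega\supset\mathbb R^n$ be the ultralimit in Lemma 2.5. It is a Hadamard space, so the metric projection $P:X_\omega\to\mathbb R^n$ is nonexpansive. Given a nonempty finite set $E\subset\mathbb R^n$, represent its points by sequences in $X$, and let $E_j$ be the set of their $j$th entries. Put

$$\tilde s(E)=P\big(\lim\nolimits_\omega s(\overline{\operatorname{conv}}\,E_j)\big).$$

By Lemma 2.1(2), passing to closed convex hulls does not increase Hausdorff distances. Hence $\tilde s$ is well defined and $L$-Lipschitz.

Balls are convex and $P$ is nonexpansive, so $\tilde s(E)$ lies in every closed Euclidean ball containing $E$. Thus $\tilde s(E)\in\operatorname{conv}E$. Extend $\tilde s$ by continuity to all nonempty compact sets and restrict it to the convex ones. This gives an $L$-Lipschitz selector on $\mathcal K(\mathbb R^n)$, so $L\ge\kappa_n$. $\square$

## 4. Applications and Example

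### 4.1. Fixed Point Problem

The gate condition supplies a selection that is controlled by the Hausdorff distance and preserves the fixed points. For Lipschitz mappings with values in $\mathcal K_m(X)$, a Lipschitz selection preserving the fixed points always exists.

**Theorem 4.1.** *Let $D$ be a nonempty subset of a Hadamard space $X$, and let $T:D\to\mathcal K_m(X)$.*

1. *For each $a\in X$, the selection $S_ax=\Gamma(a,Tx)$ satisfies*
$$d(S_ax,S_ay)\le(m+3)C_m\,\mathcal H(Tx,Ty).$$
*It picks the gate of $a$ in $Tx$ whenever there is one, and $Tx=\{S_ax:a\in X\}$.*
2. *The selection $Sx=\Gamma(x,Tx)$ satisfies*
$$\operatorname{dist}(x,Tx)\le d(x,Sx)\le(1+C_m)\operatorname{dist}(x,Tx).$$
*In particular, $\operatorname{Fix}(S)=\operatorname{Fix}(T)$. If $T$ is $L$-Lipschitz, then $S$ is $C_m(1+(m+3)L)$-Lipschitz.*

*Proof.* Let $p=P_{Tx}x$. Since $\Gamma(p,Tx)=p$, Theorem 3.4(3) gives $d(p,Sx)\le C_md(p,x)$. This yields the upper bound in (2). The other assertions are immediate from Theorem 3.4. $\square$

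### 4.2. Convex Feasibility Problem

Let $X$ be a Hadamard space of finite dimension $n$. Let $D_1(z),\dots,D_r(z)$ be closed convex sets depending on a parameter $z$ in a metric space, and assume that their intersection is always nonempty and bounded. The intersection can be discontinuous in $z$ even when each $D_j$ is Lipschitz.

Theorem 3.7 still applies. The problem

$$\text{find } x(z)\in D_1(z)\cap\dots\cap D_r(z)$$

has a solution that is Lipschitz in $z$ if and only if it has uniformly Lipschitz solutions on all sets of at most $2^n$ parameter values. The loss in the constant depends only on $n$, and not on the number of constraints.

### 4.3. Example

The metric projection cannot serve as $\Gamma$, even for segments in $\mathbb R^2$. For $0<\varepsilon<1/2$, take

$$a=(0,-1),\qquad A=[(0,0),(\varepsilon,0)],\qquad B=[(0,0),(\varepsilon,-2\varepsilon^2)].$$

Then $P_Aa=(0,0)$. The squared distance from $a$ along $B$ is $s^2\varepsilon^2+(1-2s\varepsilon^2)^2$, which decreases for $s\in[0,1]$. So $P_Ba=(\varepsilon,-2\varepsilon^2)$. Hence $d(P_Aa,P_Ba)\ge\varepsilon$, whereas $\mathcal H(A,B)\le2\varepsilon^2$.

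### 4.4. Conclusion

For bounded closed convex values of bounded dimension, gates extend to a Lipschitz mapping, and the existence of a Lipschitz selection is decided on the same number of points as in Banach spaces. Both statements hold in every Hadamard space.

Two limitations remain. First, our selector constant is $e^{O(m^2)}$, while the lower bound is of order $\sqrt m$; we do not know the true order. Second, the selections do not preserve nonexpansiveness, so they do not by themselves give convergence of the algorithm in [1] without the gate condition. By Corollary 3.8, no selector on $\mathcal K(X)$ can avoid a loss in the constant unless $X$ is an $\mathbb R$-tree.
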